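# Adversarial *min-max* Regret under Every Monotone Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In *min-max* online convex optimization an algorithm is charged the largest of several cumulative losses, and with adversarial input its regret is linear in general. We study the basic case in which sublinear regret is possible, the global cost problem of Even-Dar, Kleinberg, Mannor and Mansour. Work is split among $d$ machines before their costs are revealed. Each objective is a fixed weighting of the machine loads, so the overall cost is a monotone norm of the load vector.

For every monotone norm we determine, up to logarithmic factors, how the optimal regret grows with the horizon $T$. It is the sum of two explicit geometric quantities. One measures the nearly flat pieces of the unit ball, and the other its near-corners. Every exponent in $[0,1/2]$ occurs. When the regret exceeds $\tilde O(T^{1/3})$, our bounds are also tight in $d$, and adversarial input is no harder than i.i.d. input, again up to logarithms.

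We also give an algorithm with regret $O(\sqrt{T\log d})$ for every monotone norm, however many objectives define it. Earlier guarantees for general norms were polynomial in $d$. With bandit feedback we obtain $O(\sqrt{dT})$. Both bounds match the lower bounds for a single objective.

## 1 Introduction

In online convex optimization (OCO), an algorithm commits to an action before a convex loss is revealed, and competes with the best fixed action [19]. Vaze and Mishra [1] consider $K$ loss sequences and charge the algorithm the largest of its $K$ total losses. They prove that the resulting *min-max* regret is linear for adversarial input and $O(\sqrt{T\log(TK)})$ for i.i.d. input.

This raises two questions. What can be achieved against an adversary when the objectives are related? And are the rate $\sqrt T$ and the dependence on $K$ features of the problem, or of running *Hedge* over the objectives?

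We answer both when the objectives weigh a common cost vector. At time $t$, an algorithm $\mathcal A$ splits one unit of work among $d$ machines by choosing $x_t$ in the simplex $\Delta_d$. The costs $\ell_t\in[0,1]^d$ are then revealed. Objective $k$ has known weights $\theta^k\in[0,1]^d$ and loss $f_t^k(x)=\sum_i\theta^k_i\ell_{t,i}x_i$.

Products, quotients and powers of vectors are coordinatewise. Put $L=\sum_t x_t\ell_t$ and $Y=\sum_t\ell_t$. The costs of $\mathcal A$ and of the static benchmark are
$$C_{\mathcal A}=\max_k\langle\theta^k,L\rangle=:\|L\|,\qquad C_{\mathsf{OPT}}=V(Y):=\min_{x\in\Delta_d}\|xY\|.$$
We allow infinitely many objectives, so up to scaling $\|\cdot\|$ is an arbitrary monotone norm. The optimal *min-max* regret is
$$R^\star(T)=\inf_{\mathcal A}\ \sup_{\ell_1,\dots,\ell_T}\mathbb E\{C_{\mathcal A}-C_{\mathsf{OPT}}\}.$$
We write $R^{\rm iid}(T)$ for the same quantity with the supremum taken over i.i.d. inputs. Clearly $0\le R^{\rm iid}(T)\le R^\star(T)$.

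**Remark 1.** The $\ell_1$ norm gives the experts problem and the $\ell_\infty$ norm gives the makespan. The total load of the $m$ busiest machines already needs $K=\binom dm$ objectives, so $\log K$ can be of order $d$.

## 2 Related Work

### 2.1 Global Cost Functions

Even-Dar et al. [2] introduced this model. Using Blackwell approachability they obtained regret of order $\sqrt{dT}$, times Lipschitz constants of the cost. For the makespan they obtained $O(\sqrt T\log d)$, which Rakhlin et al. [4] improved non-constructively to $O(\sqrt{T\log d})$.

Liu et al. [5] made that bound efficient. For a general monotone norm they reduce to online linear optimization over the dual ball, with a guarantee as large as $d\sqrt T$. Kwon [6] gave a family of algorithms for general norms, with explicit bounds for $\ell_p$. None of these adversarial guarantees goes below $\sqrt T$. For stochastic input, logarithmic regret is known for the makespan and for $\ell_p$ with $p>1$ [3].

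### 2.2 Competitive Analysis with Vector Costs

When each action has an arbitrary cost vector, sublinear regret is impossible and competitive ratios are studied instead [7, 8]. Kesselheim et al. [9] obtain such ratios from the minimax theorem and posterior martingales. These results lose a multiplicative factor, whereas we study the additive loss.

### 2.3 Techniques We Borrow

Our upper and lower bounds use posterior martingales in the manner of Aumann and Maschler [10], with entropy bounds as in [12]. That curvature can speed up convergence is known for repeated games [11] and for linear losses [13]. The balance behind the exponent $1/3$ resembles the buffer-size tradeoff of Berry and Gallager [14].

Our algorithm pays for a changing regularizer with negative regret, an idea used for combining bandit algorithms in [15, 16]. The bandit version uses the regularizer of [17].

### 2.4 Our Contributions

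1. **The regret of every norm.** We define two quantities $\mathsf F_T$ and $\mathsf C_T$ from segments in the unit ball and in the dual ball. For every fixed monotone norm,
$$1+R^\star(T)=\tilde\Theta(1+\mathsf F_T+\mathsf C_T)$$
(Theorems 3 and 4). The two bounds differ by a factor $d\cdot\mathrm{polylog}(dT)$, with absolute constants.

2. **Adversarial versus i.i.d. input.** Uniformly over all norms and dimensions, $R^\star(T)\le\mathrm{polylog}(dT)\,(R^{\rm iid}(T)+T^{1/3})$ (Corollary 9).

3. **Algorithm.** One algorithm has regret at most $16\sqrt{T\ln(ed)}$ for every monotone norm, with no dependence on $K$ (Theorem 11). It also has a small-loss guarantee.

4. **With bandit feedback.** If each unit of work goes to one machine and only that cost is seen, regret $4\sqrt{dT}$ is achievable for every monotone norm (Theorem 13).

The upper bounds in items 1 and 2 use the minimax theorem and do not give efficient algorithms. The algorithms in items 3 and 4 solve convex programs in $O(d)$ variables.

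## 3 Assumptions

**Assumption 1 (Monotonicity).** The norm is known, and $|y|\le|y'|$ implies $\|y\|\le\|y'\|$. It is scaled so that $\|e_i\|\le1$ for all $i$. Also $d,T\ge2$.

**Assumption 2 (Information Structure).** The whole vector $\ell_t$ is revealed after $x_t$ is chosen, except in Section 8.

Define the nonnegative parts of the unit ball and of the dual ball,
$$\mathcal W=\{w\ge0:\|w\|\le1\},\qquad\Theta=\{\theta\ge0:\langle\theta,w\rangle\le1\ \ \forall w\in\mathcal W\}\subseteq[0,1]^d .$$
Then $\|L\|=\max_{\theta\in\Theta}\langle\theta,L\rangle$ for $L\ge0$. Put $\mathrm{gap}(\theta,w)=1-\langle\theta,w\rangle\ge0$. A pair $(\phi,w)\in\Theta\times\mathcal W$ is *tight* if its gap is zero.

Throughout, $\Lambda=\ln(dT)$ and $\lesssim$ hides absolute constants. We also use $h(s)=s-s\ln s$, which is concave and increases from $0$ to $1$ on $[0,1]$.

## 4 Warmup

We first write the benchmark as a minimum of linear functions. Its concavity was already central in [2, 4].

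**Lemma 1.** Let $y\ge0$.

(a) If $w\in\mathcal W$, $\theta\ge0$ and $\langle\theta,w\rangle>0$, then $V(y)\le\langle\theta^2w,y\rangle/\langle\theta,w\rangle^2$.

(b) $V(y)$ is the minimum of $\langle\phi^2w,y\rangle$ over tight pairs $(\phi,w)$.

(c) For a tight pair, $a=\phi^2w$, and any positive $\theta\in\Theta$,
$$\Sigma(\theta):=\sum_i\frac{a_i}{\theta_i}-1=\sum_i\frac{w_i(\phi_i-\theta_i)^2}{\theta_i}+\mathrm{gap}(\theta,w)\ge0.\tag{1}$$

*Proof.* By continuity and compactness we may take $y>0$. For nonzero $w\in\mathcal W$, the action proportional to $w/y$ shows that $V(y)\le1/\langle w,1/y\rangle$. Cauchy–Schwarz now gives (a).

The same inequality says that $\phi=V(y)/y$ lies in $\Theta$. If $x^\star$ is optimal and $w=x^\star y/V(y)$, then $(\phi,w)$ is tight and $\langle\phi^2w,y\rangle=V(y)$. This proves (b). Part (c) follows by expanding the square. ∎

Consider the compact convex set
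$$\mathcal Z=\{(\alpha,a):\ \alpha\in\Delta_d,\ \ 0\le a\le\alpha,\ \ \alpha^2\le aw\text{ for some }w\in\mathcal W\}.$$
It contains $(\phi w,\phi^2w)$ for every tight pair. It also contains the positive point $(\mathbf 1/d,\mathbf 1/d)$.

**Lemma 2.** For every $(\alpha,a)\in\mathcal Z$ and $\theta\in\Theta$ there is $x\in\Delta_d$ with $a\le x\le2\alpha$ and $\theta x\le a$.

*Proof.* Let $\bar x=\max\{a,\,2\alpha-\theta w\}\le2\alpha$. Since $2\theta\alpha\le a+\theta^2w$ and $\theta\le 1$, we have $\theta\bar x\le a$. Moreover $\sum_ia_i\le1\le2-\langle\theta,w\rangle\le\sum_i\bar x_i$. So the segment from $a$ to $\bar x$ meets $\Delta_d$. ∎

Suppose that $x_t$ is obtained in this way from $(\alpha_t,a_t)$ and $\theta_t$. Then $C_{\mathcal A}-C_{\mathsf{OPT}}=R_1+R_2+R_3$, where
$$R_1=\|L\|-\sum_t\langle\theta_t,x_t\ell_t\rangle,\quad R_2=\sum_t\langle a_t,\ell_t\rangle-V(Y),\quad R_3=\sum_t\langle\theta_tx_t-a_t,\ell_t\rangle\le0.\tag{2}$$

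Bounding these terms separately loses in two ways. The term $R_1$ is a regret over $\Theta$, which may be the whole cube, and so can be of order $\sqrt{dT}$. Dropping $R_3$ also discards a gain that is needed for the fastest rates. Section 7 addresses the first loss and Section 6 the second.

## 5 Lower Bound on *min-max* Regret for Every Norm

Call $(\theta,w,N)$ *admissible* if $\theta\in\Theta$ is positive, $w\in\mathcal W$, and $0\le N\le T\min_i\theta_i$. Define
$$\mathsf F_T=\sup\Big\{\sqrt N\sum_i\theta_i^{3/2}|u_i|-N\,\mathrm{gap}(\theta,w)\ :\ w\pm u\in\mathcal W\Big\},$$
$$\mathsf C_T=\sup\Big\{\sqrt{Nz}\sum_iw_i\theta_i^{1/2}|v_i|-Nz^2\sum_i\frac{w_iv_i^2}{\theta_i}-N\,\mathrm{gap}(\theta,w)\ :\ \theta\pm v\in\Theta,\ z\in[0,1]\Big\}.$$
Both suprema also range over admissible triples.

To interpret these, let machine $i$ cost $N/(T\theta_i)$ per round on average. Then every algorithm pays $N$ under objective $\theta$.

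- If the ball is nearly **flat** around $w$, the benchmark can move along $u$ and profit from random fluctuations. This is measured by $\mathsf F_T$.
- If the ball nearly has a **corner** at $w$, the objectives $\theta\pm v$ are almost tied and the algorithm pays for any imbalance between them. This is measured by $\mathsf C_T$.

Write $A$ and $H$ for the two sums in $\mathsf C_T$. We have $|u|\le w$ and $|v|\le\theta$, so $\mathsf F_T\le\sqrt T$ and $A\le1$. Cauchy–Schwarz gives $A^2\le H$. Comparing $z$ with $(NA^2)^{-1/3}$ then gives
$$\sqrt{Nz}\,A-Nz^2H\le(NA^2)^{1/3}.\tag{3}$$
In particular $\mathsf C_T\le T^{1/3}$.

**Theorem 3.** For every monotone norm,
$$\mathsf F_T\lesssim\Lambda^2\,(1+R^{\rm iid}(T)),\qquad \mathsf C_T\lesssim\Lambda^2\,(1+R^\star(T)).$$

The proof is in Appendix A. It applies to randomized algorithms and uses an oblivious adversary.

## 6 Matching Upper Bound

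### 6.1 Guarantee

**Theorem 4.** For every monotone norm,

(a) $R^\star(T)\lesssim d\,\Lambda^6\,(1+\mathsf F_T+\mathsf C_T)$,

(b) $R^\star(T)\lesssim\Lambda^3(1+\mathsf F_T)+\Lambda T^{1/3}$.

*Proof.* If $\|e_i\|\le1/T$ for some $i$, then always playing $e_i$ has regret at most $1$. So assume otherwise, which gives $w_i\le T$ on $\mathcal W$. The four lemmas below are proved in Appendices B and C.

**Lemma 5.** There is a finitely supported joint law of a cost sequence and a vector $\theta\in\Theta$, with all $\theta_i\ge1/(dT^2)$, for which the following holds. Let $(\phi,w)$ be a tight pair attaining $V(Y)$, and let $a=\phi^2w$. Let $\mathbb E_t$ denote expectation given $\ell_1,\dots,\ell_t$. For $0\le t<T$ put
$$c_t=\min_i\mathbb E_t[\theta_i\ell_{t+1,i}],\qquad g_t=(1-1/T)\,c_t-\mathbb E_t\langle a,\ell_{t+1}\rangle.$$
Then $R^\star(T)\le3+\mathbb E\sum_tg_t$.

Write $X(t)=\mathbb E_tX$ for any random variable $X$. With $\Sigma$ as in (1), define the *slack*
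$$\sigma_t=1/T+\mathbb E_t\Sigma(\theta(t)).$$

**Lemma 6.** $\mathbb E\sum_tg_t\mathbf 1\{\sigma_t>1\}\lesssim\Lambda^2$.

The remaining times fall into $O(\Lambda)$ classes. For $\epsilon=2^{-j}\in[1/T,1]$, time $t$ has *class* $\epsilon$ if $\epsilon/2<\sigma_t\le\epsilon$. Small slack confines the later posteriors to thin slices of $\mathcal W$ and $\Theta$, and we use this to localize the analysis.

Fix a class. An *epoch* starts at a time $\tau$ of that class. Put
$$\bar\theta=\theta(\tau),\quad\bar w=w(\tau),\quad a^\circ=\bar\theta^2\bar w,\quad Z_i=|a_i-a_i^\circ|,\quad G=\sum_iZ_i/\sqrt{\bar\theta_i}.$$
We use two rules for ending an epoch.

- A *long* epoch ends at the first $t>\tau$ with $\mathbb E_t\Sigma(\bar\theta)>4\epsilon$ or $G(t)>4G(\tau)$.
- A *short* epoch also ends as soon as some $\theta_i(t)$ or $w_i(t)+1/(dT)$ differs from its value at $\tau$ by a factor larger than $2$.

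The end time is not part of the epoch. The next epoch starts at the first time of class $\epsilon$ at or after it. The times of class $\epsilon$ inside an epoch are called *active*.

**Lemma 7.** For each class, the expected number of long epochs is at most $2$. The expected number of short epochs is $O(d\Lambda)$.

**Lemma 8.** In any epoch, $\mathbb E_\tau\sum_{t\text{ active}}g_t\lesssim\Lambda^2(1+\mathsf F_T)+T^{1/3}$. In a short epoch it is also $\lesssim\Lambda^4(1+\mathsf F_T+\mathsf C_T)$.

Summing over classes and short epochs gives (a). Summing over classes and long epochs gives (b). ∎

### 6.2 Consequences

Theorems 3 and 4(b) together give the following comparison.

**Corollary 9.** For every monotone norm, $R^\star(T)\lesssim\Lambda^5(1+R^{\rm iid}(T))+\Lambda T^{1/3}$.

Two machines already produce a continuum of rates.

**Corollary 10.** Fix $1<p<\infty$, and let $\|L\|=\frac12\|(L_1+L_2,\ L_1-L_2)\|_p$. Then $1+R^\star(T)=\tilde\Theta(T^{e(p)})$, where
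$$e(p)=\frac{2-p}{2+p}\quad\text{for }p\le2,\qquad e(p)=\frac{p-2}{2p-2}\quad\text{for }p\ge2.$$

The proof is in Appendix D. Together with the experts problem, this gives every exponent in $[0,1/2]$. The proof also shows that $\mathsf F_T=O(1)$ for $p\le 2$. Letting $p\to1$ shows that the exponent $1/3$ in Theorem 4(b) cannot be lowered.

## 7 One Algorithm for All Norms

### 7.1 Algorithm

By Lemma 2, machine $i$ receives work at most $2\alpha_i$. So $\theta_i$ needs regularization only in proportion to the largest value that $\alpha_i$ has taken so far. We keep an upper bound $\mu_i$ on this value. Whenever $\mu_i$ has to grow, the learner that chooses $\alpha$ is charged for it.

Define
$$\Phi(L,\mu)=\max_{\theta\in\Theta}\Big\{\langle\theta,L\rangle+\frac1{2\eta}\sum_i\mu_ih(\theta_i)\Big\},$$
$$\Psi(Y,\mu)=\max_{(\alpha,a)\in\mathcal Z}\Big\{-\langle a,Y\rangle+\frac1\eta\sum_i\big(h(a_i)+h(\alpha_i)-\alpha_i\ln(d\mu_i)\big)\Big\}.$$

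**Algorithm 1.** Initialize $L=Y=0$ and $\mu=\mathbf 1/d$. For $t=1,\dots,T$:

1. Let $(\alpha_t,a_t)$ attain $\Psi(Y,\mu)$. If $\alpha_{t,i}>\mu_i$ for some $i$, double that $\mu_i$ and repeat this step.
2. Let $\theta_t$ attain $\Phi(L,\mu)$.
3. Play the action $x_t$ given by Lemma 2.
4. Observe $\ell_t$. Add $x_t\ell_t$ to $L$ and $\ell_t$ to $Y$.

Each $\mu_i$ stays below $2$. Hence there are at most $d\log_2(2d)$ doublings in the whole run.

### 7.2 Guarantee

**Theorem 11.** For every monotone norm, every input and every $0<\eta\le1/4$, Algorithm 1 satisfies
$$C_{\mathcal A}\le(1+7\eta)\,C_{\mathsf{OPT}}+\frac{9\ln(ed)}\eta .$$
With $\eta=\min\{1/4,\sqrt{\ln(ed)/T}\}$, its regret is at most $16\sqrt{T\ln(ed)}$.

*Proof.* We use the following standard stability bound, proved in Appendix E.

**Lemma 12.** Let $\mathcal C\subseteq[0,1]^n$ be compact and convex and contain a positive point. For weights $\nu>0$, let $z$ attain $\Omega(b)=\max_{z\in\mathcal C}\{\langle b,z\rangle+\sum_j\nu_jh(z_j)\}$. Then for every $g$,
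$$\Omega(b+g)\le\Omega(b)+\sum_j\nu_jz_j\big(e^{g_j/\nu_j}-1\big).$$

*Doublings.* Doubling $\mu_i$ raises $\Phi$ by at most $\mu_i/(2\eta)$. By Lemma 12 it lowers $\Psi$ by at least $\alpha_i/(2\eta)>\mu_i/(2\eta)$. So neither $\Psi$ nor $\Phi+\Psi$ increases.

*Rounds.* Since $x_t\le2\alpha_t\le2\mu$, the exponents in Lemma 12 for $\Phi$ are at most $4\eta\le1$. We use $e^s\le1+s+s^2$ for $s\le1$. Step 4 then raises $\Phi$ by at most
$$(1+4\eta)\langle\theta_t,x_t\ell_t\rangle\le(1+4\eta)\langle a_t,\ell_t\rangle,$$
and lowers $\Psi$ by at least $(1-\eta)\langle a_t,\ell_t\rangle$.

*Summing.* Put $\lambda=\ln(ed)$ and $S=\sum_t\langle a_t,\ell_t\rangle$. Initially $\Phi\le1/(2\eta)$ and $\Psi\le2\lambda/\eta$. At the end $\Phi\ge C_{\mathcal A}$, and Lemma 1(b) gives $\Psi\ge-C_{\mathsf{OPT}}-\lambda/\eta$. Therefore
$$(1-\eta)S\le C_{\mathsf{OPT}}+\frac{3\lambda}\eta,\qquad C_{\mathcal A}-C_{\mathsf{OPT}}\le5\eta S+\frac{3\lambda+1/2}\eta.$$
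The first inequality gives $5\eta S\le7\eta C_{\mathsf{OPT}}+5\lambda/\eta$, which proves the first claim. The second follows from $C_{\mathsf{OPT}}\le T$ when $T\ge16\lambda$, and from $C_{\mathcal A}\le T$ otherwise. ∎

**Remark 2.** For the $\ell_1$ norm and $T\ge\log d$ the regret is $\Omega(\sqrt{T\log d})$ [18]. So, up to a constant, no monotone norm is harder than the experts problem.

**Remark 3.** Let $\|\cdot\|$ be the sum of the $m\ge2$ largest loads. Then $1+R^\star(T)$ is within $\mathrm{polylog}(dT)$ factors of $1+\sqrt{Tm/d}$. The upper bound is Theorem 11 with $C_{\mathsf{OPT}}\le Tm/d$. For the lower bound, evaluate $\mathsf F_T$ at $\theta=(1,\frac{m-1}{d-1},\dots,\frac{m-1}{d-1})$ and the segment from $e_1$ to $\mathbf 1/m$. The gap is zero and $|u_1|\ge1/4$.

## 8 Extension to Bandit Feedback

Now the work at time $t$ goes to a single machine $I_t$, and only $\ell_{t,I_t}$ is observed. Thus $L=\sum_t\ell_{t,I_t}e_{I_t}$. The input is fixed in advance, and the benchmark is still $V(Y)$.

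**Algorithm 2.** Initialize $\hat Y=0$, any $\theta_1\in\Theta$, and $\eta=\sqrt{2/T}$. For $t=1,\dots,T$:

1. Let $(\alpha_t,a_t)$ maximize $-\langle a,\hat Y\rangle+\frac2\eta\sum_i\sqrt{a_i}$ over $\mathcal Z$.
2. Obtain $x_t$ from Lemma 2 and draw $I_t\sim x_t$.
3. Add $\hat\ell_t=(\ell_{t,I_t}/x_{t,I_t})\,e_{I_t}$ to $\hat Y$.
4. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\sqrt{d/T}\,\ell_{t,I_t}e_{I_t}$ onto $\Theta$.

**Theorem 13.** For every monotone norm, Algorithm 2 satisfies $\mathbb E\|L\|-V(Y)\le4\sqrt{dT}$.

The proof is in Appendix F.

*Discussion:* The $\ell_1$ norm gives the multi-armed bandit, so the order is optimal for $T\ge d$ [18]. No forced exploration is needed, because Lemma 2 already guarantees $x_t\ge a_t$.

## 9 Conclusions

When the objectives weigh a common cost vector, the growth of the adversarial *min-max* regret is set by the flat pieces and the corners of the unit ball. The regret never exceeds $O(\sqrt{T\log d})$, whatever the number of objectives.

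Three questions remain open: i) how far the factor $d$ in Theorem 4(a) can be reduced, which matters only for regret below $\tilde O(T^{1/3})$; ii) whether Theorem 4 can be attained efficiently; and iii) what the regret of each individual norm is under bandit feedback.

## References

1. R. Vaze and S. Mishra. Multi-objective *min-max* online convex optimization. arXiv, October 2025.
2. E. Even-Dar, R. Kleinberg, S. Mannor and Y. Mansour. Online learning for global cost functions. COLT, 2009.
3. E. Even-Dar, S. Mannor and Y. Mansour. Learning with global cost in stochastic environments. COLT, 2010.
4. A. Rakhlin, K. Sridharan and A. Tewari. Online learning: beyond regret. COLT, 2011.
5. Y. Liu, K. Hatano and E. Takimoto. Improved algorithms for online load balancing. arXiv:2007.07515.
6. J. Kwon. Refined approachability algorithms and application to regret minimization with global costs. arXiv:2009.03831.
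7. T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. COLT, 2020.
8. T. Kesselheim, M. Molinaro and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. arXiv:2210.13755.
9. T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.
10. R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
11. S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *Int. J. Game Theory*, 1972.
12. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
13. R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction. *JMLR*, 2017.
14. R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*, 2002.
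15. A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
16. D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
17. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
18. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
19. E. Hazan. Introduction to online convex optimization. arXiv:1909.05207.
20. O. Hanner. On the uniform convexity of $L^p$ and $\ell^p$. *Ark. Mat.*, 1956.

## Appendix A. Proof of Theorem 3

Both $\mathsf F_T$ and $\mathsf C_T$ have the form $\sup\{\sqrt NP-NQ\}$, with $0\le P\le1$ and $Q\ge\mathrm{gap}(\theta,w)$. For $\mathsf C_T$ we have $P=\sqrt zA$ and $Q=z^2H+\mathrm{gap}(\theta,w)$.

Choose a configuration achieving at least half the supremum, and put $f=\sqrt NP$. Then $f$ is at least half the supremum, and $NQ\le f$. Let $M\ge32$ be a large constant multiple of $\Lambda$. If $f<M^2$ there is nothing to prove. Otherwise $N\ge f^2$, $Q\le1/f$, and every $\theta_i\ge1/T$.

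Split the machines into $O(\Lambda)$ groups by the dyadic range of $\theta_i$ and the sign of $u_i$ or $v_i$. Let $S$ be the group contributing most to $P$. After a change of sign, $u_i\ge0$ or $v_i\ge0$ on $S$. Put
$$\beta=\min_{i\in S}\theta_i,\qquad n=N/M^2\ge1,\qquad p=\frac n{\beta T}\le\frac1{M^2}.$$
Let $b_1,\dots,b_T$ be independent Bernoulli variables with mean $p$.

It suffices to force expected regret at least
$$k_1\sqrt n\,P/\Lambda-k_2nQ\tag{4}$$
for absolute constants $k_1,k_2>0$. Indeed, (4) is at least $f\,(k_1/(M\Lambda)-k_2/M^2)$. This is $\gtrsim f/\Lambda^2$ once $M\ge2k_2\Lambda/k_1$.

**Flat pieces.** Let $\ell_{t,i}=\beta b_t/\theta_i$ for $i\in S$, and $\ell_{t,i}=n/(T\theta_i)$ otherwise. This input is i.i.d. and lies in $[0,1]^d$. Every algorithm has $\mathbb E\|L\|\ge\mathbb E\langle\theta,L\rangle=n$.

We have $\theta_iY_i=n+\zeta\mathbf 1\{i\in S\}$, where $\zeta=\beta\sum_t(b_t-p)$. The sum $\sum_t(b_t-p)$ has variance $\nu=Tp(1-p)\ge1/2$ and fourth moment at most $3\nu^2+\nu$. Hölder's inequality therefore gives $\mathbb E|\zeta|\gtrsim\beta\sqrt\nu\gtrsim\sqrt{n\beta}$.

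Both $w+u$ and $w-u$ have gap at most $2Q$. Apply Lemma 1(a) to $w-\mathrm{sign}(\zeta)u$. This gives
$$\mathbb EV(Y)\le(1-2Q)^{-2}\Big(n-\mathbb E|\zeta|\sum_{i\in S}\theta_iu_i\Big).$$
Since $\sqrt\beta\sum_{i\in S}\theta_iu_i\gtrsim P/\Lambda$, we obtain (4).

**Corners.** Here $f^2=NzA^2\le NzH\le f/z$, so $z\le1/M^2$. Put $\xi=\sqrt{z\beta/(2n)}\le1/32$.

We define a martingale $\zeta\in[-1,1]$ that starts at $0$. In each round until it is *frozen*, it moves by $\xi(b_t-p)$. If then $|\zeta|\ge z$, it jumps to $\mathrm{sign}(\zeta)$ and freezes with probability $|\zeta|$. Otherwise it returns to $0$.

Let $\zeta^{(1)},\zeta^{(2)},\dots$ be the values at which these choices are made. Each excursion is a martingale started at $0$, so $\mathbb E\sum_j(\zeta^{(j)})^2\le T\xi^2p=z/2$. The probability of freezing is therefore
$$\mathbb E\sum_j|\zeta^{(j)}|\le\frac1z\,\mathbb E\sum_j(\zeta^{(j)})^2\le\frac12.$$

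After freezing, all costs are zero. In an unfrozen round that begins at $\zeta$, put
$$\delta_i=\big(\zeta+\xi(1-p)\mathbf 1\{i\in S\}\big)\frac{v_i}{\theta_i},\qquad
\ell_{t,i}=\frac1{\theta_i(1+\delta_i)}\cdot\begin{cases}\beta b_t,&i\in S,\\ n/T,&i\notin S.\end{cases}$$
We have $|\delta_i|\le1/2$, so these costs lie in $[0,2]$. Halving them at the end halves the regret.

Let $\theta'=\theta+\zeta_{\rm final}\,v\in\Theta$. By the martingale property, in each unfrozen round $\theta_i'\ell_{t,i}$ has conditional mean $n/T$ for every $i$. So each such round adds $n/T$ to $\mathbb E\langle\theta',L\rangle\le\mathbb E\|L\|$, whatever the algorithm does.

For the benchmark we use $1/(1+\delta)\le1-\delta+2\delta^2$, together with $\langle\theta-\zeta v,w\rangle\le1$ and $|v|\le\theta$. The conditional mean of $\langle\theta^2w,\ell_t\rangle$ is
$$\frac nT\sum_i\frac{\theta_iw_i}{1+\delta_i}\le\frac nT\Big(1-\big(\xi(1-p)-4\xi^2\big)\sum_{i\in S}w_iv_i+4z^2H\Big)\le\frac nT\Big(1-\frac\xi2\sum_{i\in S}w_iv_i+4Q\Big).$$
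By Lemma 1(a), $V(Y)\le(1-Q)^{-2}\langle\theta^2w,Y\rangle$. The expected number of unfrozen rounds lies in $[T/2,T]$. So the expected regret is at least $\frac{n\xi}4\sum_{i\in S}w_iv_i-O(nQ)$. Since $\sqrt\beta\sum_{i\in S}w_iv_i\gtrsim A/\Lambda$, this is (4). ∎

## Appendix B. Proofs of Lemmas 5, 6 and 7

### B.1 Proof of Lemma 5

It suffices to handle binary costs. Given a deterministic strategy for binary costs, play its expected action when the past costs are rounded independently and without bias. Then $(L,Y)$ is the expectation of its rounded counterpart. The function $\|L\|-V(Y)$ is convex by Lemma 1(b), so the worst-case regret does not increase.

Each $\|e_i\|e_i$ lies in $\Theta$, so $\mathbf 1/(dT)\in\Theta$. Let $\Theta'=(1-1/T)\Theta+\mathbf 1/(dT^2)\subseteq\Theta$. Then $\|L\|\le1+\max_{\theta\in\Theta'}\langle\theta,L\rangle$.

Let the adversary choose a binary sequence and a vector $\theta\in\Theta'$, with payoff $\langle\theta,L\rangle-V(Y)$. Deterministic strategies form a finite product of simplices, and the payoff is affine on it. By the minimax theorem, some finitely supported law guarantees the adversary the value of this game up to $1$.

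The best response to that law has expected payoff $\mathbb E\sum_t(c_t-\mathbb E_t\langle a,\ell_{t+1}\rangle)\le1+\mathbb E\sum_tg_t$. ∎

### B.2 Basic Inequalities

Note that $g_t\le c_t\le\min_i\theta_i(t)$ and $\sum_ia_i\le1$. Put $\rho_{t,i}=\theta_i(t+1)/\theta_i(t)-1$.

For any *margins* $s_i,s_i'\ge0$ determined at time $t$, we claim
$$g_t\le-c_t\sigma_t+c_t\sum_i\frac{s_i+s_i'}{\theta_i(t)}+\sum_i\mathbb E_t\Big[\big(a_i(t)\rho_{t,i}-s_i\big)_++\big(a_i(t)-a_i(t+1)-s_i'\big)_+\Big].\tag{5}$$
We call the middle term the *price* of the margins and the last term their *excess*.

To prove (5), let $x_i=(a_i(t)-s_i-s_i')/\theta_i(t)$. It suffices to bound $c_tx_i-\mathbb E_t[a_i\ell_{t+1,i}]$ by the $i$th excess term. This is trivial if $x_i\le0$. Otherwise the difference is at most $\mathbb E_t(x_i\theta_i(t+1)-a_i(t+1))_+$, and
$$x_i\theta_i(t+1)-a_i(t+1)=\big[(a_i(t)-s_i-s_i')\rho_{t,i}-s_i\big]+\big[a_i(t)-a_i(t+1)-s_i'\big].$$
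The first bracket is at most $(a_i(t)\rho_{t,i}-s_i)_+$, which proves (5).

Next let $\tau$ be a stopping time, let $\gamma\in(0,1]$ be determined at $\tau$, and let $|X|\le1$. We claim
$$\mathbb E_\tau\sum_{t\ge\tau}\big(|X(t+1)-X(t)|-\gamma\,\mathbb E_t|X|\big)_+\le\frac2\gamma\,h(\mathbb E_\tau|X|),\tag{6}$$
$$\mathbb E_\tau\sum_{t\ge\tau}\mathbb E_t|X|\cdot(\rho_{t,i}-\gamma)_+\le\frac{4\Lambda}\gamma\,h(\mathbb E_\tau|X|).\tag{7}$$

For (6), treat the positive and negative parts of $X$ separately, so let $X\ge0$. For $|\lambda|\le1$ and $r\ge0$,
$$r\ln r-r+1\ge\lambda r-e^\lambda+1\ge\lambda(r-1)-\lambda^2.$$
Take $\lambda=\pm\gamma$ and $r=X(t+1)/X(t)$, and multiply by $X(t)$. Each summand then has conditional mean at most $1/\gamma$ times the expected increment of $X(t)\ln X(t)$. These increments sum to at most $h(\mathbb E_\tau X)$.

For (7), the tangent to $\rho-\ln(1+\rho)$ at $\gamma$ gives $(\rho-\gamma)_+\le\frac2\gamma(\rho-\ln(1+\rho))$. Hence for every $s$,
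$$\mathbb E_s\sum_{t\ge s}(\rho_{t,i}-\gamma)_+\le\frac2\gamma\,\mathbb E_s\ln\frac{\theta_i(s)}{\theta_i(T)}\le\frac{4\Lambda}\gamma.$$
Now replace $\mathbb E_t|X|$ by its running maximum and sum by parts. By Doob's inequality the final maximum has mean at most $\int_0^1\min\{1,\mathbb E_\tau|X|/y\}\,dy=h(\mathbb E_\tau|X|)$. This proves (7).

We will also use two consequences of the concavity of $h$:
$$h(s)\le4\Lambda s+(dT)^{-4},\qquad\sum_ih(a_i(\tau))\le1+\ln d.\tag{8}$$

### B.3 Proof of Lemma 6

When $\sigma_t>1$ we have $\sum_ia_i(t)/\theta_i(t)\le2\sigma_t$. Take $s_i=s_i'=a_i(t)/4$ in (5). The price is then at most $c_t\sigma_t$. By (6)–(8) with $X=a_i$, the total excess is $O(\Lambda^2)$. ∎

### B.4 Proof of Lemma 7

Both $\mathbb E_t\Sigma(\bar\theta)$ and $G(t)$ are nonnegative martingales for $t\ge\tau$, and $\mathbb E_\tau\Sigma(\bar\theta)\le\epsilon$. By Doob's inequality, one of them ends the epoch with conditional probability at most $1/2$. This proves the first claim.

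Let $X$ be one of the $2d$ variables $\theta_i$ and $w_i+1/(dT)$. Let $r$ be the ratio of its conditional means at the end and at the start of an epoch. The submartingale $-\ln X(t)$ has expected increase $\mathbb E_\tau[r-1-\ln r]$ during the epoch, and $O(\Lambda)$ in total. Outside $[1/2,2]$ we have $r-1-\ln r\ge1/6$. So $X$ ends $O(\Lambda)$ epochs in expectation.

The expected number $J$ of short epochs therefore satisfies $J\le1+J/2+O(d\Lambda)$. ∎

## Appendix C. Proof of Lemma 8

Let $N=\mathbb E_\tau\sum_{t\text{ active}}c_t$. Since $c_t\le\theta_i(t)$, we have $N\le T\min_i\bar\theta_i$. Since $g_t\le c_t$, we may assume $N\ge\Lambda^2$. By (1), $\mathrm{gap}(\bar\theta,\bar w)\le\epsilon$.

Summed over the active times, the first term of (5) has expectation at most $-\epsilon N/2$. We use this to pay for the margins.

### C.1 Far and Near Machines

Let $t$ be active and put $\delta_i(t)=\theta_i(t)/\bar\theta_i-1$. The midpoint of $\theta(t)$ and $\bar\theta$ lies in $\Theta$, so $\Sigma$ is nonnegative there. Hence
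$$\sum_i\frac{a_i(t)}{\theta_i(t)}\cdot\frac{\delta_i(t)^2}{2+\delta_i(t)}=\mathbb E_t\Big[\Sigma(\theta(t))+\Sigma(\bar\theta)-2\Sigma\Big(\frac{\theta(t)+\bar\theta}2\Big)\Big]\le5\epsilon.\tag{9}$$
Call machine $i$ *near* at time $t$ if $\delta_i(t)\in[-1/2,1]$, and *far* otherwise. Let $\kappa=10^{-3}$.

For far machines take $s_i=s_i'=\kappa a_i(t)$. By (9), $\sum_{\text{far}}a_i(t)/\theta_i(t)\le30\epsilon$. So the total price is at most $\epsilon N/8$. By (6)–(8), the total excess is $O(\Lambda^2)$.

For near machines put $\gamma_i=\Lambda\sqrt{\bar\theta_i/N}\le1$ and take
$$s_i'=\gamma_iZ_i(t),\qquad s_i=\gamma_iZ_i(t)+s^\circ_{t,i},$$
where $s^\circ_{t,i}\ge0$ is chosen later. Let $\hat a_i(t)=\min\{a_i(t),a_i^\circ\}$. Since $0\le a_i(t)-\hat a_i(t)\le Z_i(t)$,
$$(a_i(t)\rho_{t,i}-s_i)_+\le Z_i(t)(\rho_{t,i}-\gamma_i)_++(\hat a_i(t)\rho_{t,i}-s^\circ_{t,i})_+.$$
We collect the terms involving $s^\circ$ into
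$$\mathcal T=\mathbb E_\tau\sum_{t\text{ active}}\ \sum_{i\text{ near}}\Big[\frac{c_ts^\circ_{t,i}}{\theta_i(t)}+(\hat a_i(t)\rho_{t,i}-s^\circ_{t,i})_+\Big].$$
The remaining price at time $t$ is at most $4c_t\Lambda G(t)/\sqrt N$, which totals at most $16\Lambda\sqrt N\,G(\tau)$. By (6)–(8) with $X=a_i-a_i^\circ$, the remaining excess is $O(1+\Lambda\sqrt N\,G(\tau))$.

### C.2 Bounding $G(\tau)$ by $\mathsf F_T$

The triangle inequality gives
$$G(\tau)\le\mathbb E_\tau\sum_i\frac{w_i|\phi_i^2-\bar\theta_i^2|}{\sqrt{\bar\theta_i}}+\mathbb E_\tau\sum_i\bar\theta_i^{3/2}|w_i-\bar w_i|.$$
We have $\sum_iw_i(\phi_i+\bar\theta_i)^2\le4$. By Cauchy–Schwarz and (1), the first term is at most $2\sqrt\epsilon$.

For the second term, fix $M\ge1$. Apply the definition of $\mathsf F_T$ to $\bar\theta$, the segment from $w$ to $\bar w$, and the level $N/M^2$. The midpoint of this segment has expected gap at most $\epsilon$. Using also $2\sqrt{\epsilon N}\le M+\epsilon N/M$, we get
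$$\sqrt N\,G(\tau)\le2M(1+\mathsf F_T)+3\epsilon N/M.$$
Take $M$ to be a large constant multiple of $\Lambda$. Then
$$\mathbb E_\tau\sum_{t\text{ active}}g_t\le\mathcal T-\epsilon N/4+O\big(\Lambda^2(1+\mathsf F_T)\big).\tag{10}$$

### C.3 Bounding $\mathcal T$ in Any Epoch

Put $r=N^{-1/3}\le1$ and $q_{t,i}=\frac\kappa2(\delta_i(t)^2+r^2)$. Choose $s^\circ_{t,i}=2\hat a_i(t)q_{t,i}$. By (9) and $\sum_ia_i(t)/\theta_i(t)\le2$, the total price is at most $\kappa N(15\epsilon+2r^2)$. For a near machine the excess is at most
$$2a_i^\circ\big(\delta_i(t+1)-\delta_i(t)-q_{t,i}\big)_+.$$

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(y^2+r^2)$. Then $0\le\psi(y)\le2|y|/r$. Write $\delta=\delta_i(t)$ and $q=q_{t,i}$. For $|\delta|\le1$ we have $q\le\sqrt{\delta^2+r^2}$, so $\psi''\ge1/(4(\delta^2+r^2))$ on $[\delta,\delta+q]$. Thus $\psi'(\delta+q)-\psi'(\delta)\ge\kappa/8$, and for all $y$,
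$$\psi(\delta+y)-\psi(\delta)-\psi'(\delta)y\ge\frac\kappa8\,(y-q)_+.$$

The process $\delta_i(t)$ is a martingale that starts at $0$, and $\mathbb E_\tau|\delta_i(T)|\le2$. Telescoping $\psi$ bounds the total excess of machine $i$ by $O(a_i^\circ/r)$. Since $\sum_ia_i^\circ\le1$, we get $\mathcal T\le\epsilon N/4+O(N^{1/3})$. With (10) and $N\le T$,this proves the first claim of Lemma 8.

### C.4 Bounding $\mathcal T$ in a Short Epoch

Now all machines are near at active times. Define the seminorms
$$|v|_1=\sum_i\bar w_i\bar\theta_i^{1/2}|v_i|,\qquad|v|_2^2=\sum_i\bar w_iv_i^2/\bar\theta_i.$$
For positive $x,y$ we have $\frac{(\phi-x)^2}x+\frac{(\phi-y)^2}y\ge\frac{(x-y)^2}{x+y}$. At an active time, (1) therefore gives $\sum_iw_i(t)(\theta_i(t)-\bar\theta_i)^2/(3\bar\theta_i)\le5\epsilon$. We also have $\bar w_i\le2w_i(t)+1/(dT)$ and $\epsilon\ge1/T$. So
$$|\theta(t)-\bar\theta|_2^2\le31\epsilon\quad\text{at every active time.}\tag{11}$$

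The martingale $\theta(t)$ may move in many directions, whereas $\mathsf C_T$ refers to a single segment. We obtain segments by splitting $\theta-\bar\theta$ according to how long the epoch lasts.

*The decomposition.* Let $S_t$ be the sum of $c_{t'}$ over active $t'\le t$, and let $S\le T$ be its final value. Thus $\mathbb E_\tau S=N$. For an integer $k\ge1$, let $\tau_k$ be the first active time with $S_t\ge k$. If there is none, set $\tau_k=\infty$, with $\mathbb E_\infty=\mathbb E_T$.

We define $O(T)$ random vectors, called *pieces*, each with a *window*.

- For each integer $0\le k\le T$, the piece $(\theta-\bar\theta)\mathbf 1\{S\in[k,k+1)\}$ has window $[k,k+1)$.
- Let $I=[k,k+n)$, where $n$ is a power of two and $k\le T$ is an odd multiple of $n$. The piece $U_I=\mathbb E_{\tau_k}[(\theta-\bar\theta)\mathbf 1\{S\in I\}]$ has window $[k-n,k)$.

A piece $U$ is *in use* at an active time $t$ if $S_t$ lies in its window. Let $n_U$ be the length of that window. The sum of $c_t$ over the times when $U$ is in use is at most $n_U+1\le2n_U$.

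The intervals in the indicators of the pieces in use are disjoint and cover $[S_t,T]$. They are the unit interval containing $S_t$, and the right halves of the dyadic intervals whose left halves contain $S_t$. Moreover $t+1\le\tau_k$ whenever $U_I$ is in use. Therefore
$$\theta(t+1)-\theta(t)=\sum_{U\text{ in use}}\big(U(t+1)-U(t)\big).$$

*The margins.* Choose
$$s^\circ_{t,i}=\frac{\hat a_i(t)}{\theta_i(t)}\sum_{U\text{ in use}}\sqrt{\bar\theta_i/n_U}\ \mathbb E_t|U_i|.$$
We have $\hat a_i(t)/\theta_i(t)^2\le4\bar w_i$. By the tower property, piece $U$ contributes at most $8\sqrt{n_U}\,\mathbb E_\tau|U|_1$ to the price. For the excess, use $\hat a_i(t)/\theta_i(t)\le2\bar\theta_i\bar w_i$ and apply (6) and (8) to each $U_i$. This gives
$$\mathcal T\lesssim1+\Lambda\sum_U\sqrt{n_U}\ \mathbb E_\tau|U|_1.\tag{12}$$
The pieces of the first kind contribute $\mathbb E_\tau|\theta-\bar\theta|_1\le2$ to this sum.

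*Each remaining piece gives a segment.* Let $X_k=(\theta(\tau_k)-\bar\theta)\mathbf 1\{\tau_k<\infty\}$. Since $\{S\ge k\}=\{\tau_k<\infty\}$, we have $U_I=X_k-\mathbb E_{\tau_k}X_{k+n}$. By (11), $|U_I|_2^2\le124\epsilon$.

Let $p_I=\mathbb E_{\tau_k}\mathbf 1\{S\in I\}$. If $p_I=0$ then $U_I=0$. Otherwise $U_I=p_I(\theta^I-\bar\theta)$, where $\theta^I\in\Theta$ is the conditional mean of $\theta$ given also that $S\in I$. Put $\Gamma_I=\mathrm{gap}(\theta^I,\bar w)$.

Fix $M\ge2$. Evaluate the definition of $\mathsf C_T$ at $\bar w$, the segment from $\bar\theta$ to $\theta^I$, $z=p_I$, and the level
$$N'=\frac N{M^2}\cdot\frac\epsilon{\epsilon+\Gamma_I}.$$
The midpoint of the segment is at least $\bar\theta/2$, so this choice is admissible. In the notation of Section 5, it has
$$\sqrt z\,A\ge\frac{|U_I|_1}{3\sqrt{p_I}},\qquad z^2H\le\frac{|U_I|_2^2}2\le62\epsilon,\qquad\mathrm{gap}\le\epsilon+\Gamma_I.$$
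Consequently
$$|U_I|_1\le3\sqrt{\frac{p_I(1+\Gamma_I/\epsilon)}N}\ \Big(M\mathsf C_T+\frac{63\epsilon N}M\Big).\tag{13}$$

*Summing.* Intervals of the same length $n$ are disjoint. Hence $\mathbb E_\tau\sum_{|I|=n}p_I\le1$ and $\mathbb E_\tau\sum_{|I|=n}p_I\Gamma_I\le\mathrm{gap}(\bar\theta,\bar w)\le\epsilon$. Also $p_I>0$ implies $S\ge k$, so $\mathbb E_\tau\sum_{|I|=n}n\mathbf 1\{p_I>0\}\le N$. Cauchy–Schwarz and (13) now give
$$\sum_{|I|=n}\sqrt n\ \mathbb E_\tau|U_I|_1\le3\sqrt2\,\Big(M\mathsf C_T+\frac{63\epsilon N}M\Big).$$

There are $O(\Lambda)$ lengths. Take $M$ to be a large constant multiple of $\Lambda^2$. Then (12) gives $\mathcal T\le\epsilon N/4+O(\Lambda^4(1+\mathsf C_T))$. With (10), this proves the second claim of Lemma 8. ∎

## Appendix D. Proof of Corollary 10

Constants here depend on $p$. The norm is invariant under sign changes of the coordinates, so it is monotone, and $\|e_i\|\le1$. Its dual norm is $\|(\theta_1+\theta_2,\theta_1-\theta_2)\|_q$, where $q=p/(p-1)$.

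In $\ell_p$, if $w\pm u$ both lie in the unit ball, then $1-\|w\|_p\gtrsim\|u\|_p^{\max\{p,2\}}$ [20]. Hence the gap is $\gtrsim\|u\|_2^{\max\{p,2\}}$ in $\mathsf F_T$, and $\gtrsim\|v\|_2^{\max\{q,2\}}$ in $\mathsf C_T$. Use (3) and maximize over the length of the segment.

- For $p\ge2$, this gives $\mathsf F_T\lesssim T^{(p-2)/(2p-2)}$ and $\mathsf C_T\lesssim1$.
- For $p\le2$, it gives $\mathsf F_T\lesssim1$ and $\mathsf C_T\lesssim T^{(q-2)/(3q-2)}=T^{(2-p)/(2+p)}$.

For the reverse inequalities, let $T$ be large and let $N$ be a small constant times $T$.

If $p>2$, take
$$\delta=T^{-1/(2p-2)},\quad\theta=\tfrac12(1,1),\quad w=(1-\delta^p)^{1/p}(1,1),\quad u=(\delta,-\delta).$$
The gap is at most $\delta^p$, so $\mathsf F_T\gtrsim T^{e(p)}$.

If $p<2$, take
$$\delta=T^{-2/(3q-2)},\quad w=(1,1),\quad\theta=\tfrac12(1-\delta^q)^{1/q}(1,1),\quad v=\tfrac12(\delta,-\delta),\quad z=\delta^{(q-2)/2}.$$
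Then $z^2H+\mathrm{gap}\lesssim\delta^q$ and $\sqrt z\,A\gtrsim\delta^{(q+2)/4}$, so $\mathsf C_T\gtrsim T^{e(p)}$. Theorems 3 and 4(a) complete the proof. ∎

## Appendix E. Proof of Lemma 12

The maximizer $z$ is positive, because $h$ has infinite slope at $0$. First-order optimality gives, for every $z'\in\mathcal C$,
$$\langle b,z'\rangle+\sum_j\nu_jh(z_j')\le\Omega(b)-\sum_j\nu_j\Big(z_j'\ln\frac{z_j'}{z_j}-z_j'+z_j\Big).$$
Add $\langle g,z'\rangle$ to both sides and maximize the right side over all $z'\ge0$. The maximum is at $z_j'=z_je^{g_j/\nu_j}$ and has the stated value. ∎

## Appendix F. Proof of Theorem 13

Use (2), with $x_t\ell_t$ replaced by $\ell_{t,I_t}e_{I_t}$. Lemma 2 gives $\mathbb ER_3\le0$.

Online gradient ascent with step $s$, on a set of diameter $D$ and with gradients of norm at most $1$, has regret at most $D^2/(2s)+sT/2$ [19]. Here $D\le\sqrt d$, so $R_1\le\sqrt{dT}$ on every sample path.

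Let $\Omega(\hat Y)$ be the maximum in Step 1 of Algorithm 2. As in Appendix E, $a_t$ is positive and first-order optimality gives
$$\Omega(\hat Y+\hat\ell_t)-\Omega(\hat Y)\le\sum_i\max_{y\ge0}\Big\{-y\hat\ell_{t,i}-\frac{(\sqrt y-\sqrt{a_{t,i}})^2}{\eta\sqrt{a_{t,i}}}\Big\}=-\sum_i\frac{a_{t,i}\hat\ell_{t,i}}{1+\eta\sqrt{a_{t,i}}\,\hat\ell_{t,i}}.$$
The right side is at most $-\langle a_t,\hat\ell_t\rangle+\eta\sum_ia_{t,i}^{3/2}\hat\ell_{t,i}^2$. Since $x_t\ge a_t$, the last sum has conditional mean at most $\sum_i\sqrt{a_{t,i}}\le\sqrt d$.

Initially $\Omega\le2\sqrt d/\eta$. The estimates $\hat\ell_t$ are unbiased, so Lemma 1(b) gives $\mathbb E\,\Omega\ge-V(Y)$ at the end. Hence
$$\mathbb ER_2\le\frac{2\sqrt d}\eta+\eta T\sqrt d=2\sqrt{2dT}.$$
The expected regret is at most $(1+2\sqrt2)\sqrt{dT}\le4\sqrt{dT}$. ∎
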